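\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Free decompositions of the density of eigenvalues]
{Free decompositions of the density of eigenvalues in unitary ensembles of random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the recurrence coefficients of a weight vary regularly with a common positive
index, the limiting density of eigenvalues of its unitary ensemble belongs to the
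two-parameter Nevai--Ullman family. We determine which members of this family are
nontrivial free additive convolutions and which are freely infinitely divisible
(see Theorem 1.1). For the weight $e^{-|x|^{\alpha}}$ the density is freely
infinitely divisible exactly when $\alpha\le 2/3$ or $\alpha=2$. It is also
decomposable for $\alpha=4,6,8,\ldots$, and it is indecomposable for every other
$\alpha$. For the weight $e^{-x^{\alpha}}$ on the half-line it is freely
infinitely divisible exactly when $\alpha\le 1$, and decomposable exactly when
$\sin\pi\alpha\ge 0$. Along the way we determine which two-sided power
singularities can occur in a nontrivial compactly supported free convolution
(see Theorem 1.3).
\end{abstract}

\maketitle

\section{Introduction and main results}

The two oldest limit laws of random matrix theory come from sums. A Gaussian
Hermitian matrix is a sum of many independent Gaussian matrices, and a Wishart
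matrix is a sum of independent matrices of rank one. Voiculescu [Vo1] showed that
the addition of large independent unitarily invariant matrices is described by the
free additive convolution $\boxplus$ of their spectral distributions. The
semicircle and Marchenko--Pastur laws can accordingly be divided into any number of
equal free factors. They are also two members of one family of eigenvalue
densities, which we now recall.

Let $\omega$ be a weight on the real line with finite moments, and let $A_N$ be a
random element of the space $H_N$ of $N\times N$ Hermitian matrices with law
\begin{equation}\label{ens}
Z_N^{-1}\det\omega(A)\,dA .
\end{equation}
The orthonormal polynomials of $\omega$ satisfy
\begin{equation}\label{rec}
xp_n=a_{n+1}p_{n+1}+b_np_n+a_np_{n-1}.
\end{equation}
Suppose that for a positive non-decreasing sequence $c_n$, regularly varying with
index $\lambda$,
\begin{equation}\label{reg}
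a_n/c_n\to 1/2,\qquad b_n/c_n\to b .
\end{equation}
Liu, Wang and Yan [LWY] proved that the moments of the mean eigenvalue distribution
of $A_N/c_N$ then converge to those of a density $\sigma=\sigma_{\lambda,b}$, and
that
\begin{equation}\label{ode}
\sigma-\lambda(x\sigma)'=f_b,\qquad
f_b(x)=\frac{\chi_{(b-1,b+1)}(x)}{\pi\sqrt{1-(x-b)^2}} .
\end{equation}
This is the Nevai--Ullman law, which also describes the zeros of $p_n$ ([ND],
[Va]). It is the distribution of $U^{\lambda}(b+\cos\Theta)$, where $U$ and
$\Theta$ are independent and uniform on $(0,1)$ and $(0,\pi)$. We use the same
letter for a density and its measure. Throughout, $\lambda>0$ and
$$\alpha=1/\lambda .$$

\begin{remark}\label{freud}
By [LMS], the weight $e^{-|x|^{\alpha}}$ satisfies \eqref{reg} with
$\lambda=1/\alpha$ and $b=0$. The weight $e^{-x^{\alpha}}$ on $(0,\infty)$ satisfies
it with $\lambda=1/\alpha$ and $b=1$, as one sees by applying [LMS] to
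$|t|e^{-|t|^{2\alpha}}$ and putting $x=t^2$. The semicircle law is the case
$(\alpha,b)=(2,0)$, and the Marchenko--Pastur law is the case $(\alpha,b)=(1,1)$.
\end{remark}

It is suggested in [LWY, Remark 1.7] that some of these densities should appear in
other matrix models. We ask which of them appear in the most basic one.

\medskip
\noindent\emph{Question.} For which $(\lambda,b)$ is $\sigma_{\lambda,b}$ also the
limiting density of a nontrivial sum of independent unitarily invariant matrices?
\medskip

A probability measure is called \emph{decomposable} if it equals
$\mu_1\boxplus\mu_2$ for two probability measures neither of which is a point mass,
and \emph{indecomposable} otherwise. It is \emph{freely infinitely divisible} if it
is an $n$-fold free convolution power for every $n$.

Let us first recall what is known. Bercovici and Voiculescu characterized free
infinite divisibility in [BV1], and showed in [BV2] that the semicircle law has
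factors which are not semicircular. Many explicit laws have since been proved
freely infinitely divisible by continuing the Cauchy transform into the lower
half-plane; see [BBLS], [AB], [Ha]. We use this method too. Hasebe [Ha] also found
that certain exponents of a density at an edge exclude free infinite divisibility.

Less is known about arbitrary decompositions. Their general arithmetic is developed
in [CG], and Bercovici and Wang [BW] proved that a measure with two consecutive
atoms is indecomposable. Belinschi proved that the density of a nontrivial free
convolution is analytic where it is positive and finite [Be1], and related its
unboundedness to atoms of the factors [Be2]. Moreillon [Mo] computed the rates of
divergence, among them $|x|^{-1/3}$, for convolution powers of measures of Jacobi
type with atoms. Belinschi's theorem readily settles a part of our question, namely
Case 1 in Section 4. It says nothing at a point where the density is infinite, and
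this is where all the transitions below take place. There we need restrictions
which hold without any assumption on the factors.

Section 2 contains the calculation of the Cauchy transform of $\sigma$. In Section 3
we study the singular points of a general free convolution with compact support.
The theorems are proved in Section 4.

To state them, put
\begin{equation}\label{gam}
\gamma_{\pm}=\alpha\int_0^{\infty}(\cosh t\pm|b|)^{-\alpha}\,dt\qquad(|b|<1).
\end{equation}
We shall see in Lemma \ref{origin} that the equation
\begin{equation}\label{crit}
\frac{\gamma_-}{\gamma_+}=\frac{\cos2\pi\alpha}{\cos\pi\alpha}
\end{equation}
has exactly one root $\alpha_*(b)$ in $(1/2,1)$, that $\alpha_*(b)\le2/3$, and that
$\alpha_*(0)=2/3$.

\begin{theorem}\label{main}
Let $\lambda>0$, $\alpha=1/\lambda$ and $b\in\R$.

\smallskip\noindent
{\rm(1)} Let $|b|<1$. If $\alpha\le\alpha_*(b)$, or if $(\alpha,b)=(2,0)$, then
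$\sigma_{\lambda,b}$ is freely infinitely divisible. If $b=0$ and
$\alpha\in\{4,6,8,\ldots\}$, it is decomposable but not freely infinitely
divisible. In all other cases it is indecomposable.

\smallskip\noindent
{\rm(2)} Let $|b|=1$. Then $\sigma_{\lambda,b}$ is freely infinitely divisible if
and only if $\alpha\le1$, and it is decomposable if and only if
$\sin\pi\alpha\ge0$.

\smallskip\noindent
{\rm(3)} If $|b|>1$, then $\sigma_{\lambda,b}$ is indecomposable.

\smallskip\noindent
Whenever $\sigma_{\lambda,b}$ is decomposable but not freely infinitely divisible,
one factor can be taken to be a free Poisson (Marchenko--Pastur) law of small rate.
\end{theorem}

Remark \ref{freud} gives the following special cases.

\begin{corollary}\label{cor}
The limiting density of eigenvalues for the weights below is classified as follows.
$$
\begin{array}{l|c|c}
 & e^{-|x|^{\alpha}}\text{ on }\R & e^{-x^{\alpha}}\text{ on }(0,\infty)\\ \hline
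\text{freely infinitely divisible} & \alpha\in(0,2/3]\cup\{2\} & \alpha\in(0,1]\\
\text{other decomposable cases} & \alpha\in\{4,6,8,\ldots\} &
\alpha\in[2,3]\cup[4,5]\cup\cdots\\
\text{indecomposable} & \text{all other }\alpha & \alpha\in(1,2)\cup(3,4)\cup\cdots
\end{array}
$$
\end{corollary}

\begin{remark}
When $|b|<1$ and $\alpha$ crosses $\alpha_*(b)$, the density passes directly from
having roots of every order to having no nontrivial factor at all. The value
$\lambda=0$, which we have left out, is classical. It gives the arcsine law, which
is the free convolution of two Bernoulli laws and is not freely infinitely
divisible.
\end{remark}

The threshold $\alpha_*(b)$ comes from a general fact about free convolution.

\begin{theorem}\label{sing}
Let $0<\alpha<1$ and $s_+,s_->0$. There is a decomposable, compactly supported
probability measure which near the origin is given by a density $\varrho$ with
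\begin{equation}\label{power}
\varrho(\pm x)\sim s_{\pm}x^{\alpha-1}\qquad(x\downarrow0)
\end{equation}
if and only if
\begin{equation}\label{cond}
s_-+2s_+\cos\pi\alpha\ge0\quad\text{and}\quad s_++2s_-\cos\pi\alpha\ge0 .
\end{equation}
When \eqref{cond} holds, the measure can be taken to be a dilation of a freely
infinitely divisible law $\sigma_{1/\alpha,b}$ with $|b|<1$.
\end{theorem}

Thus every ratio $s_+/s_-$ is possible for $\alpha\le1/2$, only the ratio $1$ is
possible for $\alpha=2/3$, and none is possible for $\alpha>2/3$. The
Nevai--Ullman family realizes every possible singularity of this form.

Indecomposability of the limit has a consequence for matrices of finite size.

\begin{theorem}\label{matrix}
Suppose that $\omega$ satisfies \eqref{reg} with $\lambda>0$ and that
$\sigma_{\lambda,b}$ is indecomposable. Then for all sufficiently large $N$, the
matrix $A_N$ is not distributed as a sum of two independent, identically
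distributed, unitarily invariant Hermitian matrices. In particular the law
\eqref{ens} is not infinitely divisible on $H_N$.
\end{theorem}

\begin{remark}
For $\alpha\le1$ the density proportional to $e^{-|x|^{\alpha}}$ is a scale mixture
of Laplace densities, and so is infinitely divisible in the classical sense [SH].
Hence for $2/3<\alpha\le1$ the ensemble $\exp(-\Tr|A|^{\alpha})\,dA$ is infinitely
divisible for $N=1$ but not for large $N$. For generalized inverse Gaussian
weights, Hasebe and Szpojankowski [HS] found that the classical law and its free
counterpart are both infinitely divisible. The Laplace weight shows that this
analogy does not hold in general.
\end{remark}

\section{Calculation of the Cauchy transform}

For a probability measure $\mu$ we write
$$G_\mu(z)=\int\frac{\mu(dt)}{z-t},\qquad F_\mu=\frac1{G_\mu},\qquad
\varphi_\mu(w)=F_\mu^{-1}(w)-w,$$
where the inverse is taken near $i\infty$. Let $\C^{\pm}$ be the open upper and
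lower half-planes. We use the following facts from [BV1].
\begin{itemize}
\item The functions $F_\mu$ are exactly the analytic self-maps of $\C^+$ with
$F(iy)/iy\to1$ as $y\to\infty$. They satisfy $\im F_\mu(z)\ge\im z$.
\item $\varphi_{\mu\boxplus\nu}=\varphi_\mu+\varphi_\nu$.
\item $\mu$ is freely infinitely divisible if and only if $\varphi_\mu$ extends
analytically to $\C^+$ with $\im\varphi_\mu\le0$. This property is preserved by
weak limits.
\end{itemize}

Since $\sigma_{\lambda,-b}$ is the reflection of $\sigma_{\lambda,b}$, we assume
$b\ge0$ from now on. In this section $G=G_\sigma$. Let
$g(z)=((z-b)^2-1)^{-1/2}$ be the Cauchy transform of $f_b$. Conditioning on $U$ and
substituting $u=U^{-\lambda}$ gives
\begin{gather}
\sigma(\pm x)=\alpha x^{\alpha-1}\int_x^\infty s^{-\alpha}f_b(\pm s)\,ds
\qquad(x>0),\label{dens}\\
G(z)=\alpha\int_1^\infty u^{-\alpha}g(zu)\,du
=\alpha z^{\alpha-1}\int_z^\infty s^{-\alpha}g(s)\,ds\qquad(z\in\C^+).\label{G}
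\end{gather}
In particular $G$ is continuous up to $\R\setminus\{0\}$ from either side, and
\eqref{ode} takes the form
\begin{equation}\label{Gode}
zG'=(\alpha-1)G-\alpha g .
\end{equation}

Let $b\le1$, so that $\sigma$ has support $[b-1,b+1]$. We define $\gamma_+$ by
\eqref{gam} also for $b=1$. The boundary values of $g$ are purely imaginary on
$(b-1,b+1)$ and real outside $[b-1,b+1]$. So \eqref{G} gives
\begin{equation}\label{ReG}
\re G(x+i0)=\begin{cases}\gamma_+x^{\alpha-1},&0<x\le b+1,\\
-\gamma_-|x|^{\alpha-1},&b-1\le x<0.\end{cases}
\end{equation}
It follows that $G|_{\C^+}$ continues analytically to $\C^-$ through $(0,b+1)$ and,
if $b<1$, through $(b-1,0)$. With principal powers, the two continuations are
\begin{equation}\label{Gpm}
G_+(z)=2\gamma_+z^{\alpha-1}-G(z),\qquad G_-(z)=-2\gamma_-(-z)^{\alpha-1}-G(z).
\end{equation}
The boundary values of $G_+$ are real on $[b+1,\infty)$, and those of $G_-$ are real
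on $(-\infty,b-1]$. On the opposite half-lines,
\begin{equation}\label{far}
\im G_{\pm}(\mp r-i0)=2\gamma_{\pm}r^{\alpha-1}\sin\pi\alpha-\pi\sigma(\mp r)
\qquad(r>0).
\end{equation}

We turn to the origin. Given $0<\alpha<1$ and $s_\pm>0$, there are unique numbers
$K>0$ and $\theta_\pm>0$ with
\begin{equation}\label{angles}
\theta_++\theta_-=\pi\alpha,\qquad K\sin\theta_\pm=\pi s_\pm .
\end{equation}
The addition formulas give
\begin{align}
\sin(\theta_\pm+\pi\alpha)
&=\sin\theta_\mp+2\sin\theta_\pm\cos\pi\alpha\label{t1}\\
&=2\cos\theta_\pm\sin\pi\alpha-\sin\theta_\mp\label{t2}\\
&=(\cos\theta_\mp\cos\pi\alpha-\cos\theta_\pm\cos2\pi\alpha)/\sin\pi\alpha.\label{t3}
\end{align}
By \eqref{t1}, condition \eqref{cond} is equivalent to
\begin{equation}\label{cond2}
\theta_+\le(1-\alpha)\pi\quad\text{and}\quad\theta_-\le(1-\alpha)\pi .
\end{equation}

\begin{lemma}\label{abel}
If a probability measure $\mu$ has a density satisfying \eqref{power} near the
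origin, then as $r\downarrow0$,
$$r^{1-\alpha}G_\mu(rz)\to Ke^{-i\theta_+}z^{\alpha-1}\qquad(z\in\C^+).$$
\end{lemma}

\begin{proof}
By dominated convergence the limit is the Cauchy transform of the function equal to
$s_\pm|t|^{\alpha-1}$ for $\pm t>0$. By homogeneity this is a multiple of
$z^{\alpha-1}$. Its imaginary parts at $\pm1+i0$ are $-\pi s_\pm$, which determines
the constant.
\end{proof}

\begin{lemma}\label{origin}
Let $0\le b<1$. Equation \eqref{crit} has a unique root $\alpha_*(b)$ in $(1/2,1)$.
It satisfies $\alpha_*(b)\le2/3$, with equality for $b=0$. If $0<\alpha<1$, then
$\sigma$ satisfies \eqref{power}, and
\begin{equation}\label{local}
\sigma(\pm x)\le s_\pm x^{\alpha-1}\ \ (x>0),\qquad
G(z)=Ke^{-i\theta_+}z^{\alpha-1}+h(z),\qquad \gamma_\pm=K\cos\theta_\pm,
\end{equation}
where the second formula holds in $\C^+$ near $0$ with $h$ analytic at $0$.
Moreover \eqref{cond2} holds if and only if $\alpha\le\alpha_*(b)$.
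\end{lemma}

\begin{proof}
The ratio $\gamma_-/\gamma_+$ is the mean of
$((\cosh t+b)/(\cosh t-b))^{\alpha}$ for the probability density proportional to
$(\cosh t+b)^{-\alpha}$ on $t>0$. The function being averaged is at least $1$,
non-increasing in $t$ and non-decreasing in $\alpha$. The probability measure
decreases stochastically as $\alpha$ grows. Hence $\gamma_-/\gamma_+$ is at least
$1$ and is non-decreasing in $\alpha$. The right side of \eqref{crit} decreases
strictly from $+\infty$ to $-1$ on $(1/2,1)$ and equals $1$ at $2/3$. This proves
the assertions about the root.

For $\alpha<1$, formula \eqref{dens} gives \eqref{power} and the first part of
\eqref{local}, with $s_\pm=\alpha\int_0^\infty s^{-\alpha}f_b(\pm s)\,ds$. The
function $g|_{\C^+}$ continues analytically across $0$. Termwise integration in
\eqref{G} therefore shows that $G$ is a multiple of $z^{\alpha-1}$ plus a function
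analytic at $0$. The multiple is given by Lemma \ref{abel}, and comparison with
\eqref{ReG} gives $\gamma_\pm=K\cos\theta_\pm$.

If $\alpha\le1/2$, then \eqref{cond2} holds because $\theta_\pm<\pi\alpha$. If
$1/2<\alpha<1$, then by \eqref{t3} it says that both ratios $\gamma_\mp/\gamma_\pm$
are at most $\cos2\pi\alpha/\cos\pi\alpha$. This means $\alpha\le\alpha_*(b)$.
\end{proof}

\begin{lemma}\label{edge}
Let $b=1$ and $\alpha>1/2$. For small $x>0$,
\begin{equation}\label{edgeexp}
G(-x)=-x^{-1/2}\big(E(x)+\kappa\,x^{\alpha-1/2}\ell(x)\big),
\end{equation}
where $E$ is real analytic at $0$, $E(0)>0$ and $\kappa\neq0$. If $\alpha-1/2$ is
not an integer, then $\ell=1$ and $\kappa$ has the sign of $\cos\pi\alpha$. If
$\alpha-1/2=q$ is an integer, then $\ell(x)=\log(1/x)$ and $\kappa$ has the sign of
$(-1)^q$.
\end{lemma}

\begin{proof}
By \eqref{G},
$$-x^{1/2}G(-x)=\alpha x^{\alpha-1/2}\int_x^\infty s^{-\alpha-1/2}(s+2)^{-1/2}ds.$$
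Write $(s+2)^{-1/2}=\sum d_ks^k$, where $(-1)^kd_k>0$, and integrate termwise over
$(x,1)$. If $\alpha-1/2$ is not an integer, we obtain \eqref{edgeexp} with
$$E(x)=\alpha\sum_{k\ge0}\frac{d_kx^k}{\alpha-\frac12-k},\qquad
\frac{\kappa}{\alpha}=\int_1^\infty s^{-\alpha-1/2}(s+2)^{-1/2}ds
+\sum_{k\ge0}\frac{d_k}{k+\frac12-\alpha}.$$
The last expression is meromorphic in $\re\alpha>0$. For $0<\alpha<1/2$ it is the
beta integral over $(0,\infty)$, so it equals
$2^{-\alpha}\Gamma(\frac12-\alpha)\Gamma(\alpha)/\sqrt\pi$ throughout. By the
reflection formula it has the sign of $\cos\pi\alpha$. If $\alpha-1/2=q\ge1$, the
term $k=q$ produces $\alpha d_qx^q\log(1/x)$ and all other terms are analytic.
\end{proof}

Formula \eqref{edgeexp} persists under analytic continuation. Thus for $b=1$ and
$\alpha>1/2$,
\begin{equation}\label{sqrt}
G(z)\sim-iE(0)z^{-1/2}\ \text{ in }\C^+,\qquad
G_+(z)\sim-iE(0)z^{-1/2}\ \text{ in }\C^-,
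\end{equation}
as $z\to0$, uniformly in the argument.

\section{Singular points of a free convolution}

In this section $\mu=\mu_1\boxplus\mu_2$ has compact support and neither $\mu_j$ is
a point mass. We write $G=G_\mu$, $F=F_\mu$, $F_j=F_{\mu_j}$ and
$h_j(w)=F_j(w)-w$. Each $h_j$ maps $\C^+$ into $\C^+$. We need the subordination
theorem of Voiculescu [Vo2] and Biane [Bi], together with the boundary continuity
established in [Be1]. The following form is contained in [BBH, Theorem 4.1].

\begin{theorem}\label{sub}
There are analytic maps $\Omega_1,\Omega_2:\C^+\to\C^+$ with $\Omega_j(iy)/iy\to1$
as $y\to\infty$ and
\begin{equation}\label{subord}
F(z)=F_1(\Omega_1(z))=F_2(\Omega_2(z))=\Omega_1(z)+\Omega_2(z)-z .
\end{equation}
They extend continuously to $\C^+\cup\R$, with values in $\C^+\cup\R\cup\{\infty\}$.
\end{theorem}

We shall often use \eqref{subord} in the form
\begin{equation}\label{hh}
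h_1(\Omega_1)=\Omega_2-z,\qquad h_2(\Omega_2)=\Omega_1-z .
\end{equation}

On a real interval where $F$ is real and analytic, $\im\Omega_j$ vanishes by
\eqref{subord}. So $\Omega_j$ continues analytically there, with positive
derivative, and $F_j=F\circ\Omega_j^{-1}$ is real and analytic on the image
interval. Applying this near $\infty$ shows that $\mu_j$ has compact support. Hence
\begin{equation}\label{nev}
h_j(w)=\text{(real constant)}+\int\frac{\rho_j(dt)}{t-w}
\end{equation}
for a nonzero, finite, compactly supported measure $\rho_j$. It also follows that
$F$ is continuous on $\C^+\cup\R$ as a map into the sphere, and that $\Omega_j(x)$
is finite whenever $F(x)$ is.

The first lemma is the pointwise form of Belinschi's analyticity theorem [Be1]. We
include the short proof.

\begin{lemma}\label{analytic}
If $x_0\in\R$ and $F(x_0)\in\C^+$, then $F|_{\C^+}$ continues analytically across
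$x_0$.
\end{lemma}

\begin{proof}
Put $u_j=\Omega_j(x_0)$. By \eqref{subord} one of these points lies in $\C^+$, and
by \eqref{hh} so does the other. The function $w=\Omega_1(z)$ solves
$$w=\Phi(z,w):=z+h_2(z+h_1(w)).$$
If $\partial_w\Phi(x_0,u_1)\ne1$, the implicit function theorem continues
$\Omega_1$, and hence $F=F_1\circ\Omega_1$.

Otherwise the Schwarz--Pick lemma shows that $h_1$ and $h_2$ are both automorphisms
of $\C^+$. The equation then becomes $Q(z,w)=0$, where $Q$ is a nonzero real
polynomial of degree at most two in $w$. After dividing by a power of $z-x_0$ we
may assume that $Q(x_0,\cdot)\not\equiv0$. The non-real root $u_1$ is then simple,
and the implicit function theorem applies again.
\end{proof}

For the rest of the section assume that
\begin{equation}\label{zero}
F(0)=0,\qquad\mu(\{0\})=0 .
\end{equation}
Then $\Omega_1(0)=-\Omega_2(0)$ is real. Translating $\mu_1$ and $\mu_2$ in
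opposite directions, we arrange that $\Omega_1(0)=\Omega_2(0)=0$. The atoms in the
next lemma are those which occur in [Be2].

\begin{lemma}\label{atoms}
The masses $t_j=\mu_j(\{0\})$ are positive, $t_1+t_2=1$, and
\begin{equation}\label{Om}
\Omega_j(z)\sim t_jF(z),\qquad zG(z)\to0\qquad(z\to0).
\end{equation}
\end{lemma}

\begin{proof}
Let $I_j(w)=\int|t-w|^{-2}\rho_j(dt)=\im h_j(w)/\im w$. The imaginary parts of
\eqref{hh} give $I_1(\Omega_1)I_2(\Omega_2)<1$. Near $z=0$ both factors are bounded
below, so both are bounded above. By Fatou's lemma $\rho_j(\{0\})=0$ and
$\tau_j=t^{-2}\rho_j$ is a finite measure. Denote its mass by $m_j>0$. From
\eqref{nev},
$$h_j(w)=e_j+w\int\frac{t}{t-w}\,\tau_j(dt)$$
with a real constant $e_j$. As $z\to0$, the functions $t/(t-\Omega_j(z))$ stay
bounded in $L^2(\tau_j)$ and tend to $1$ pointwise. Their integrals therefore tend
to $m_j$. Since $h_j(\Omega_j)\to0$ by \eqref{hh}, we get $e_j=0$ and
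$F=F_j(\Omega_j)\sim(1+m_j)\Omega_j$.

Likewise $F_j(iy)\sim(1+m_j)iy$ as $y\downarrow0$, so $t_j=1/(1+m_j)$. Finally
$zG=(\Omega_1+\Omega_2)/F-1\to t_1+t_2-1$. Taking $z=iy$ identifies this limit as
$\mu(\{0\})=0$.
\end{proof}

By a Pick function we mean an analytic function $P$ on $\C^+$ with $\im P\ge0$. A
Stolz angle is a set $\{\im w\ge\delta|w|\}$ with $\delta>0$. If $w$ stays in a
Stolz angle and $w'/w\to1$, then the Schwarz--Pick lemma gives
\begin{equation}\label{SP}
P(w')=P(w)+o(\im P(w)).
\end{equation}
The next proposition is the main restriction on a free convolution at a point where
$G$ is infinite.

\begin{proposition}\label{pick}
Under \eqref{zero} there is a Pick function $P$ such that
\begin{equation}\label{P}
-zG(z)^2\sim P(F(z))
\end{equation}
whenever $z\to0$ in $\C^+$ with $F(z)$ in a fixed Stolz angle. For such $z$,
$|G(z)|\ge c|z|^{-1/3}$ with some $c>0$.
\end{proposition}

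\begin{proof}
Keep the notation of the preceding proof. The relation $t_1+t_2=1$ means that
$m_1m_2=1$. Since $h_j(iy)\sim m_jiy$, the Nevanlinna measure of the Pick function
$-1/h_j$ has an atom of mass $1/m_j$ at $0$. Removing it leaves the Pick function
$$L_j(w)=\frac1{m_jw}-\frac1{h_j(w)} .$$
Using \eqref{hh} and $m_1m_2=1$, we find the exact identity
\begin{align*}
m_1L_1(\Omega_1)+L_2(\Omega_2)
&=\frac1{\Omega_1}-\frac{m_1}{\Omega_2-z}+\frac{m_1}{\Omega_2}-\frac1{\Omega_1-z}\\
&=-z\left(\frac1{\Omega_1(\Omega_1-z)}+\frac{m_1}{\Omega_2(\Omega_2-z)}\right).
\end{align*}
By \eqref{Om} the right side is asymptotic to $-CzG^2$, where
$C=t_1^{-2}+m_1t_2^{-2}$. Put
$$P(w)=C^{-1}\big(m_1L_1(t_1w)+L_2(t_2w)\big).$$
By \eqref{Om} and \eqref{SP}, the left side is $CP(F)+o(\im P(F))$. This proves
\eqref{P}.

In particular $P\not\equiv0$. Either $P$ is a nonzero real constant, or Harnack's
inequality applies to $\im P$. In both cases $|P(w)|\ge c'\im w$ for $|w|\le1$.
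Thus $|zG^2|\ge c''|F|$, which is the last assertion.
\end{proof}

\begin{corollary}\label{nec}
If $\mu$ has a density satisfying \eqref{power} near the origin, with $0<\alpha<1$
and $s_\pm>0$, then \eqref{cond} holds.
\end{corollary}

\begin{proof}
Lemma \ref{abel} gives \eqref{zero}. Fix $z\in\C^+$ and put
$w=e^{i\theta_+}z^{1-\alpha}$ and $\varepsilon=r^{1-\alpha}/K$. Then
$F(rz)\sim\varepsilon w$ as $r\downarrow0$. By \eqref{P} and \eqref{SP},
$$\frac{\varepsilon^2}{r}P(\varepsilon w)\longrightarrow-\frac z{w^2}
=-e^{-i\theta_+/(1-\alpha)}\,w^{1/(1-\alpha)-2}.$$
Here $w$ ranges over the sector $\theta_+<\arg w<\pi-\theta_-$. The functions on the
left are Pick functions of $w$. By Vitali's theorem they converge on all of $\C^+$,
so the power on the right is a Pick function on all of $\C^+$.

On the ray $\arg w=\psi$ this power has argument
$$\beta(\psi)=\pi+\frac{\psi-\theta_+}{1-\alpha}-2\psi .$$
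Hence $\beta([0,\pi])\subset[2k\pi,(2k+1)\pi]$ for one integer $k$. Now
$$\beta(0)=\pi-\frac{\theta_+}{1-\alpha}<\pi,\qquad
\beta(\pi)=\frac{\theta_-}{1-\alpha}>0,$$
so $k=0$. The inequalities $\beta(0)\ge0$ and $\beta(\pi)\le\pi$ are \eqref{cond2}.
\end{proof}

At a hard edge the leading term gives no obstruction for our densities, and we need
the first term which is not a Taylor term. The argument is in the spirit of the
comparison between moments and expansions of the $R$-transform in [BG], with
negative moments in place of positive ones.

Suppose that $\mu$ is supported in $[0,\infty)$ and satisfies \eqref{zero}. For
$x>0$ put
\begin{equation}\label{vY}
v=-F(-x),\qquad Y=-xG(-x)=x/v .
\end{equation}
The map $x\mapsto v$ is an increasing bijection of $(0,\infty)$, and we regard $Y$
as a function of $v$.

\begin{proposition}\label{hard}
As $v\downarrow0$, either $Y$ has an asymptotic expansion to all orders in integer
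powers of $v$, or there are an integer $n\ge0$ and a polynomial $p$ of degree at
most $n$ such that
$$Y=p(v)+(-1)^nR(v),\qquad R(v)/v^n\to0,\qquad R(v)/v^{n+1}\to+\infty .$$
\end{proposition}

\begin{proof}
The function $F$ is real, analytic and negative on $(-\infty,0)$. By the
observation following \eqref{hh}, $\Omega_j$ maps $(-\infty,0)$ onto itself and
$\mu_j$ is supported in $[0,\infty)$. Let $\nu_j=\mu_j-t_j\delta_0$ and
$x_j=-\Omega_j(-x)$. Then \eqref{subord} reads
\begin{equation}\label{xj}
\frac{x_j}{v}=t_j+\int\frac{x_j}{x_j+t}\,\nu_j(dt),\qquad Y=\frac{x_1+x_2}{v}-1,
\end{equation}
and $x_j\sim t_jv$.

Let $n\ge0$ be such that $\int t^{-n}\nu_j(dt)<\infty$ for $j=1,2$. Expanding the
geometric series,
$$\int\frac{\xi}{\xi+t}\,\nu_j(dt)=q_j(\xi)+(-1)^nR_j(\xi),\qquad
R_j(\xi)=\xi^n\int\frac{\xi}{\xi+t}\,\frac{\nu_j(dt)}{t^n},$$
where $q_j$ is a polynomial and $0<R_j(\xi)=o(\xi^n)$. Let $\xi_j(v)$ be the
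solution of $\xi=v(t_j+q_j(\xi))$ which is analytic and vanishes at $v=0$.
Subtracting this equation from \eqref{xj} gives
$$x_j-\xi_j=(-1)^nvR_j(x_j)(1+O(v)).$$
Therefore
$$Y=\Big(\frac{\xi_1(v)+\xi_2(v)}{v}-1\Big)
+(-1)^n(1+o(1))\big(R_1(x_1)+R_2(x_2)\big).$$
The first term is analytic at $0$ and the second is $o(v^n)$. If every $n$ is
admissible, we have the first alternative. Otherwise take the largest admissible
$n$. Then $(R_1(x_1)+R_2(x_2))/v^{n+1}\to+\infty$ by monotone convergence, and we
have the second.
\end{proof}

\section{Proofs of Theorems 1.1, 1.3 and 1.4}

From now on $G=G_\sigma$ and $F=F_\sigma$, and as before $b\ge0$. Twice we use the
fact that a proper holomorphic map from an open subset of a Riemann surface to a
half-plane takes every value the same number of times, counted with multiplicity.
The open set need not be connected.

\subsection*{Proof of Theorem \ref{main}}
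Cases 1--3 prove the assertions of indecomposability. Case 4 proves free infinite
divisibility, and Case 5 treats the remaining parameters.

\medskip\noindent
\textbf{Case 1.} \emph{Either $b>1$, or $b<1$, $\alpha>1$ and
$(\alpha,b)\notin\{2,4,\ldots\}\times\{0\}$.}

If $b>1$, then $G$ has a finite limit at $b-1$ with imaginary part
$-\pi\sigma(b-1)<0$. By \eqref{Gode}, $G'$ is unbounded there. So $\sigma$ is
indecomposable by Lemma \ref{analytic}.

If $b<1$ and $\alpha>1$, then \eqref{G} gives
$G(iy)\to-i\pi f_b(0)\alpha/(\alpha-1)$ as $y\downarrow0$. If $\sigma$ were
decomposable, Lemma \ref{analytic} would make the function \eqref{ReG} analytic at
$0$. This forces $\alpha$ to be an even integer and $\gamma_+=\gamma_-$, that is,
$b=0$.

\medskip\noindent
\textbf{Case 2.} \emph{$b<1$ and $\alpha_*(b)<\alpha\le1$.}

For $\alpha<1$, indecomposability follows from Lemma \ref{origin} and Corollary
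\ref{nec}. For $\alpha=1$, formula \eqref{G} gives
$G(iy)\sim-i\pi f_b(0)\log(1/y)$. If $\sigma$ were decomposable, \eqref{zero} would
hold and $F(iy)$ would lie in a Stolz angle. This contradicts the lower bound in
Proposition \ref{pick}.

\medskip\noindent
\textbf{Case 3.} \emph{$b=1$ and $\sin\pi\alpha<0$.}

Here $\alpha>1$ and $\alpha$ is not an integer. Suppose that $\sigma$ is
decomposable. Then \eqref{zero} holds by \eqref{sqrt}. In the variables \eqref{vY},
Lemma \ref{edge} says that
$$x=v^2\big(E(x)+\kappa x^{\alpha-1/2}\ell(x)\big)^2 .$$
In particular $x\sim E(0)^2v^2$. Let $\xi(v)$ be the solution of
$\xi=v^2E(\xi)^2$ which is analytic and vanishes at $v=0$. Subtraction gives
$x-\xi\sim2\kappa E(0)v^2x^{\alpha-1/2}\ell(x)$. Hence
$$Y=\frac{\xi(v)}{v}+2\kappa E(0)^{2\alpha}\,v^{2\alpha}\ell(v^2)(1+o(1)),$$
and $\xi(v)/v$ is analytic at $0$. Thus the second alternative of Proposition
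\ref{hard} must hold.

If $2\alpha$ is not an integer, then $n=\lfloor2\alpha\rfloor$, and $\kappa$ must
have the sign of $(-1)^n$, which is the sign of $\sin2\pi\alpha$. But $\kappa$ has
the sign of $\cos\pi\alpha$, so $\sin\pi\alpha>0$. If $\alpha=q+1/2$, then $n=2q$
and $\kappa$ must be positive. So $q$ is even, and again $\sin\pi\alpha>0$. Both
conclusions contradict the hypothesis.

\medskip\noindent
\textbf{Case 4.} \emph{Either $b<1$ and $\alpha\le\alpha_*(b)$, or $b=1$ and
$\alpha\le1$, or $(\alpha,b)=(2,0)$.}

The last pair gives the semicircle law. The values $b=1$, $\alpha\le1/2$ follow from
$b<1$ by a weak limit, and $b=1$, $\alpha=1$ follows by letting $\alpha\uparrow1$. So
when $b=1$ we may assume that $1/2<\alpha<1$.

We work on the Riemann surface of the logarithm, with $z=re^{i\psi}$. For $b<1$ let
$\mathcal R$ be the sector $-\pi<\psi<2\pi$ with the slits
$\{\psi=0,\ r\ge1+b\}$ and $\{\psi=\pi,\ r\ge1-b\}$ removed. For $b=1$ let
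$\mathcal R$ be the sector $-\pi<\psi<\pi$ with the first slit removed. By
\eqref{Gpm}, $G$ continues to an analytic function $\widetilde G$ on $\mathcal R$,
equal to $G_+$ for $\psi<0$ and to $G_-$ for $\psi>\pi$. It is continuous up to the
boundary rays and up to both banks of the slits.

We claim that $\im\widetilde G\ge0$ on the boundary. The values on the slits are
real, and so are those on $\psi=\pi$ when $b=1$. If $b<1$, then \eqref{far},
\eqref{local} and \eqref{t2} give
$$\im G_\pm(\mp r-i0)\ge
Kr^{\alpha-1}\big(2\cos\theta_\pm\sin\pi\alpha-\sin\theta_\mp\big)
=Kr^{\alpha-1}\sin(\theta_\pm+\pi\alpha),$$
and this is non-negative by \eqref{cond2}. If $b=1$, the claim on $\psi=-\pi$
follows at once from \eqref{far}.

Since $\alpha<1$, we have $\widetilde G\to0$ as $r\to\infty$. As $r\to0$, we have
uniformly in $\psi$
\begin{equation}\label{model}
\widetilde G(z)\sim Ke^{-i\theta_+}z^{\alpha-1}\quad(b<1),\qquad
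\widetilde G(z)\sim-iE(0)z^{-1/2}\quad(b=1),
\end{equation}
by \eqref{local} and \eqref{sqrt}. Therefore $\widetilde G$ is a proper map from
$W=\{z\in\mathcal R:\im\widetilde G(z)<0\}$ to $\C^-$.

To find its degree we count the preimages of $-iT$ for large $T$. They all lie near
$r=0$. On the closed sector, the argument of the right side of \eqref{model} is a
strictly monotone function of $\psi$ with values in $(-2\pi,\pi)$. It is congruent
to $-\pi/2$ modulo $2\pi$ for exactly one $\psi$, and this $\psi$ is interior: it
lies in $(0,\pi)$ for $b<1$, because $\cos\theta_\pm>0$, and it equals $0$ for
$b=1$. After rescaling, Hurwitz's theorem gives exactly one preimage, which is
simple. So $\widetilde G:W\to\C^-$ is a conformal bijection.

For $w\in\C^+$, let $z(w)\in\C$ be the projection of the preimage of $1/w$. The
sheet $0<\psi<\pi$ is contained in $W$, so $z(w)-w$ is an analytic continuation of
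$\varphi_\sigma$ to $\C^+$. If the preimage lies on that sheet, then $w=F(z(w))$
and $\im z(w)\le\im w$. Otherwise $\im z(w)\le0<\im w$. Hence $\sigma$ is freely
infinitely divisible.

\medskip\noindent
\textbf{Case 5.} \emph{Either $b=0$ and $\alpha\in\{4,6,\ldots\}$, or $b=1$,
$\alpha>1$ and $\sin\pi\alpha\ge0$.}

Write $S=[B_1,B_2]=[b-1,b+1]$. If $b=0$, the continuation of $s^{-\alpha}g(s)$
from $\C^+$ is even and meromorphic near $0$. It has no residue, so by \eqref{G} the
function $G$ continues across $0$, and $G_+=G_-$. In both situations, therefore,
$G_+$ continues $G$ across the whole interval $(B_1,B_2)$, on which $\sigma>0$.

\smallskip
\emph{Construction of a decomposition.} The function $F$ is continuous on
$\C^+\cup\R$; for $b=1$ this follows at $0$ from \eqref{sqrt}. Its real values lie
in $(-\infty,0]\cup[F(B_2),\infty)$, and $F(B_2)>0$. Put $d=F(B_2)/2$ and
$$\Delta=\{z:\im z\le0,\ \operatorname{dist}(z,S)\le\delta\}.$$
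For small $\delta$ the function $F_+=1/G_+$ is continuous on $\Delta$ and agrees
with $F$ on $S$. Decreasing $\delta$, we find $c>0$ such that $|F-d|\ge c$ on
$\C^+$ and $|F_+-d|\ge c$ on $\Delta$.

At the real points of $\Delta\setminus S$ we have $\im G_+\ge0$, and so
$\im F_+\le0$. To the right of $S$ this holds because $G_+$ is real. To the left it
follows from \eqref{far} and $\sin\pi\alpha\ge0$. The curve
$\Gamma=\{z\in\Delta:\operatorname{dist}(z,S)=\delta\}$ meets $\R$ at right angles,
and $F_+$ is Lipschitz along it. Consequently
\begin{equation}\label{lip}
\im F_+(z)\le C|\im z|\qquad(z\in\Gamma).
\end{equation}

Consider the open set
$$D=\C^+\cup(B_1,B_2)\cup\{z\in\operatorname{int}\Delta:\im F_+(z)>0\},$$
and let $\widetilde F:D\to\C^+$ be the continuation of $F$. The free Poisson law
$\pi_\varepsilon$ with rate $\varepsilon$ and jump size $d$ has
$\varphi_{\pi_\varepsilon}(w)=\varepsilon dw/(w-d)$. Define
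$$Z(z)=z-\varphi_{\pi_\varepsilon}(\widetilde F(z)),\qquad\text{so that}\qquad
\im Z=\im z+\varepsilon d^2\,\frac{\im\widetilde F}{|\widetilde F-d|^2}.$$
The function $Z(z)-z$ is bounded on $D$. At a finite boundary point of $D$ outside
$\Gamma$ we have $\im z\le0$ and $\im\widetilde F\to0$. On $\Gamma$ we use
\eqref{lip}. If $\varepsilon Cd^2\le c^2$, it follows that $\limsup\im Z\le0$ at
every finite boundary point. Thus $Z$ maps $\{z\in D:\im Z>0\}$ properly to $\C^+$.

The preimages of $iy$ for large $y$ lie near $\infty$ in $\C^+$, where
$Z(z)=z+O(1)$ is univalent. So the degree is one. The function
$\widetilde F\circ Z^{-1}$ maps $\C^+$ into itself and is $z+O(1)$ at $i\infty$.
It is therefore $F_\nu$ for a probability measure $\nu$. By construction
$\varphi_\nu=\varphi_\sigma-\varphi_{\pi_\varepsilon}$, that is,
$$\sigma=\nu\boxplus\pi_\varepsilon .$$
If $\varepsilon d^2$ is less than the variance of $\sigma$, then $\nu$ is not a point
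mass.

\smallskip
\emph{Failure of free infinite divisibility.} By \eqref{G},
$$G(z)=\gamma_+z^{\alpha-1}-\sqrt{z-B_2}\,H(z),$$
where $H$ is real analytic on $[B_2,\infty)$ and $H(B_2)>0$. For real $\tau$ put
$$z=B_2+\tau^2,\qquad u(\tau)=\gamma_+z^{\alpha-1}-\tau H(z).$$
Then $u=G(z)$ for $\tau>0$ and $u=2\gamma_+z^{\alpha-1}-G(z)$ for $\tau<0$. Since
$G'<0$ on $(B_2,\infty)$ and $\alpha>1$, we have $u'<0$ everywhere, and $u$ maps $\R$
onto $(0,\infty)$. Hence $\varphi_\sigma(w)=z-w$, with $w=1/u$, continues
analytically from $+\infty$ along $(0,\infty)$ and is real there. The same is true
along $(-\infty,0)$. For $b=0$ this follows by symmetry, and for $b=1$ it holds
because $F$ maps $(-\infty,0)$ onto itself with positive derivative.

If $\sigma$ were freely infinitely divisible, $-\varphi_\sigma$ would be a Pick
function, bounded at $\infty$, with real boundary values on $\R\setminus\{0\}$. It
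would have the form $e-e'/w$ with real constants $e,e'$, and $\sigma$ would be a
semicircle law. This is impossible for $b=1$, because $\sigma$ is unbounded. For
$b=0$, the variance of $\sigma$ is $1/(2+4\lambda)$, and this equals the variance
$1/4$ of the semicircle law on $[-1,1]$ only when $\alpha=2$.

The five cases cover all parameters, and Theorem \ref{main} is proved. \qed

\subsection*{Proof of Theorem \ref{sing}}
Necessity is Corollary \ref{nec}. Conversely, assume \eqref{cond}. By reflection we
may suppose that $s_+\ge s_-$. The angle given by \eqref{angles} then satisfies
$$\pi\alpha/2\le\theta_+<\min(\pi\alpha,\pi/2),$$
where we have used \eqref{cond2} in the case $\alpha>1/2$.

The angle $\theta_+(b)$ of $\sigma_{1/\alpha,b}$ is continuous in $b\in[0,1)$ and
equals $\pi\alpha/2$ at $b=0$. We claim that it tends to $\min(\pi\alpha,\pi/2)$ as
$b\uparrow1$. If $\alpha\ge1/2$, this holds because
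$$\cos\pi\alpha+\sin\pi\alpha\tan\theta_+(b)=\gamma_-/\gamma_+\to\infty .$$
If $\alpha<1/2$, it holds because $s_-(b)=O((1-b)^{1/2-\alpha})$ while $s_+(b)$ is
bounded below.

So $\theta_+(b)=\theta_+$ for some $b\in[0,1)$. By Lemma \ref{origin} we have
$\alpha\le\alpha_*(b)$, and $\sigma_{1/\alpha,b}$ is freely infinitely divisible. It
has the required ratio $s_+/s_-$, and a dilation adjusts the common factor. \qed

\subsection*{Proof of Theorem \ref{matrix}}
Let $\Pi_N$ be the projection of $L^2(\omega)$ onto the polynomials of degree less
than $N$. The eigenvalues of $A_N$ form a determinantal process with kernel $\Pi_N$,
so
$$\operatorname{Var}\Tr A_N^k=\|(1-\Pi_N)x^k\Pi_N\|_{\rm HS}^2 .$$
By \eqref{rec} and \eqref{reg}, the matrix on the right has at most $k^2$ nonzero
entries, each of size $O(c_N^k)$. Together with the convergence of the mean moments,
this shows that the spectral distribution of $A_N/c_N$ converges to $\sigma$ in
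probability.

Suppose that for infinitely many $N$ the matrix $A_N$ is distributed as
$X_N+X_N'$, with independent, identically distributed, unitarily invariant
summands. Independent summands of a square integrable vector are square integrable,
and
$$\E\Tr A_N^2=2\,\E\Tr X_N^2+2\Tr(\E X_N)^2\ge2\,\E\Tr X_N^2 .$$
The random spectral distributions of $X_N/c_N$ and $X_N'/c_N$ are therefore tight.
Along a subsequence they converge in law to independent, identically distributed
random probability measures $\mu$ and $\mu'$. By Skorokhod's theorem we may take
the convergence to be almost sure.

Given their spectra, $X_N$ and $X_N'$ are independent Haar conjugates of diagonal
matrices. Asymptotic freeness ([Vo1], [PV]) says that the spectral distribution of
such a sum converges in probability to the free convolution of the two limits. No
bound on the norms is needed, by truncation, the rank inequality and the continuity
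of $\boxplus$ [BV1]. Hence $\mu\boxplus\mu'=\sigma$ almost surely.

Since $\sigma$ is indecomposable and is not a point mass, exactly one of $\mu$ and
$\mu'$ is a point mass, almost surely. If $p$ is the probability that $\mu$ is a
point mass, this gives $2p(1-p)=1$, which is impossible.

Finally, suppose that the law \eqref{ens} is infinitely divisible. Its
characteristic function is unitarily invariant and has no zeros. The continuous
square root which equals $1$ at the origin is then the characteristic function of a
unitarily invariant law. We have just excluded this for large $N$. \qed

\begin{thebibliography}{BBLS}

\bibitem[AB]{AB} O. Arizmendi and S. T. Belinschi, Free infinite divisibility for
ultrasphericals, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 16 (2013);
arXiv:1207.7258.

\bibitem[Be1]{Be1} S. T. Belinschi, The Lebesgue decomposition of the free additive
convolution of two probability distributions, Probab. Theory Related Fields 142
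(2008), 125--150.

\bibitem[Be2]{Be2} S. T. Belinschi, $L^\infty$-boundedness of density for free
additive convolutions, Rev. Roumaine Math. Pures Appl. 59 (2014), 173--184.

\bibitem[BBH]{BBH} S. T. Belinschi, H. Bercovici and C.-W. Ho, On the support of
free convolutions, arXiv:2408.06573.

\bibitem[BBLS]{BBLS} S. T. Belinschi, M. Bo\.zejko, F. Lehner and R. Speicher, The
normal distribution is $\boxplus$-infinitely divisible, Adv. Math. 226 (2011),
3677--3698.

\bibitem[BG]{BG} F. Benaych-Georges, Taylor expansions of $R$-transforms:
application to supports and moments, Indiana Univ. Math. J. 55 (2006), 465--481.

\bibitem[BV1]{BV1} H. Bercovici and D. Voiculescu, Free convolution of measures with
unbounded support, Indiana Univ. Math. J. 42 (1993), 733--773.

\bibitem[BV2]{BV2} H. Bercovici and D. Voiculescu, Superconvergence to the central
limit and failure of the Cram\'er theorem for free random variables, Probab. Theory
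Related Fields 103 (1995), 215--222.

\bibitem[BW]{BW} H. Bercovici and J.-C. Wang, On freely indecomposable measures,
Indiana Univ. Math. J. 57 (2008); arXiv:0710.1295.

\bibitem[Bi]{Bi} P. Biane, Processes with free increments, Math. Z. 227 (1998),
143--174.

\bibitem[CG]{CG} G. P. Chistyakov and F. G\"otze, The arithmetic of distributions in
free probability theory, Cent. Eur. J. Math. 9 (2011), 997--1050.

\bibitem[Ha]{Ha} T. Hasebe, Free infinite divisibility for beta distributions and
related ones, Electron. J. Probab. 19 (2014); arXiv:1305.0924.

\bibitem[HS]{HS} T. Hasebe and K. Szpojankowski, On free generalized inverse
Gaussian distributions, Complex Anal. Oper. Theory 13 (2019); arXiv:1710.04572.

\bibitem[LWY]{LWY} D.-Z. Liu, Z.-D. Wang and K.-H. Yan, Density of eigenvalues and
its perturbation invariance in unitary ensembles of random matrices,
arXiv:0810.5425.

\bibitem[LMS]{LMS} D. S. Lubinsky, H. N. Mhaskar and E. B. Saff, A proof of Freud's
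conjecture for exponential weights, Constr. Approx. 4 (1988), 65--83.

\bibitem[Mo]{Mo} P. Moreillon, Density of the free additive convolution of multi-cut
measures, arXiv:2209.15607.

\bibitem[ND]{ND} P. G. Nevai and J. S. Dehesa, On asymptotic average properties of
zeros of orthogonal polynomials, SIAM J. Math. Anal. 10 (1979), 1184--1192.

\bibitem[PV]{PV} L. Pastur and V. Vasilchuk, On the law of addition of random
matrices, Comm. Math. Phys. 214 (2000), 249--286.

\bibitem[SH]{SH} F. W. Steutel and K. van Harn, Infinite Divisibility of Probability
Distributions on the Real Line, Marcel Dekker, 2004.

\bibitem[Va]{Va} W. Van Assche, Asymptotics for Orthogonal Polynomials, Lecture
Notes in Math. 1265, Springer, 1987.

\bibitem[Vo1]{Vo1} D. Voiculescu, Limit laws for random matrices and free products,
Invent. Math. 104 (1991), 201--220.

\bibitem[Vo2]{Vo2} D. Voiculescu, The analogues of entropy and of Fisher's
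information measure in free probability theory I, Comm. Math. Phys. 155 (1993),
71--92.

\end{thebibliography}

\end{document}
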